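# Rank thresholds and identifiability of latent orientation invariant tubal decompositions

Claude

*Autonomous unpublished manuscript*

The latent orientation invariant tubal nuclear norm (OITNN-L) treats a $K$-way tensor as a sum of $K$ components, each of low tubal rank in its own orientation. We ask how low these ranks must be for the model to restrict the tensor at all, and whether the sum determines its components. For tensors of side $d$ and a common rank $r$, there is a sharp transition at
$$\frac rd=1-\sqrt{2/3}\quad (K=3),\qquad \frac rd=\frac{1}{4\cos^2(\pi/2K)}\quad (K\ge4).$$
Below it, the model has measure zero. Above it, the model contains every real tensor. We also determine the threshold surface for unequal ranks, up to an additive $K$ in each rank for $K\ge4$ and $O(\sqrt d)$ for $K=3$. Generic 3-way decompositions are unique up to an additive constant from the threshold, whereas decompositions with $K\ge4$ and positive ranks are never unique. The proofs rest on an exact dimension formula, which shows that tubal subspaces attain Shearer's bound for the Lovász local lemma.

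**t-SVD, latent tensor decomposition, maximal rank, identifiability, Lovász local lemma**

## 1 Introduction

The tensor singular value decomposition (t-SVD) [1] describes a 3-way tensor by the ranks of its Fourier slices along one mode, and it underlies many methods for tensor recovery [2]. To remove the dependence on that mode, Wang et al. [3] introduced $K$ cyclically arranged 3d-unfoldings of a $K$-way tensor. Their latent norm, OITNN-L, minimizes a weighted sum of tubal nuclear norms over all decompositions
$$\mathcal T=\mathcal L^{(1)}+\cdots+\mathcal L^{(K)},\tag{1}$$
where $\mathcal L^{(k)}$ is measured in the $k$-th unfolding. Their error bounds for the components depend on the tubal ranks of the $\mathcal L^{(k)}$ and assume an incoherence condition that separates them.

This leaves the strength of the rank assumption undetermined. With one orientation, any rank bound below the side length $d$ is a real restriction. With $K$ orientations, the components can cooperate, and moderate ranks may already represent everything, including the outliers that robust tensor decomposition is meant to remove. To our knowledge, neither this threshold nor the uniqueness of eq. (1) under rank constraints has been determined. This paper makes three contributions.

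(1) We prove an exact formula for the dimension of a sum of generic tubal subspaces, for any tensor size and any family of orientations (Theorem 1).

(2) We locate the ranks at which eq. (1) represents every tensor, for all $K\ge3$. The threshold is the same for the tubal rank and for the average rank, which OITNN-L relaxes (Theorems 2 and 3).

(3) We show that generic components are identifiable essentially up to the threshold when $K=3$, and that identifiability already fails at rank one when $K\ge4$.

Sect. 2 fixes notation. Sect. 3 introduces the model and the dimension formula. Sect. 4 states the thresholds, and Sect. 5 discusses limitations. The theorems are proved in the Appendix.

## 2 Notations and preliminaries

**Notations** Tensors are calligraphic and matrices are boldface. Unless stated otherwise, a tensor has $K\ge3$ modes, each indexed by $\mathbb Z_d$, and mode numbers are read modulo $K$. We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $x_+=\max(x,0)$, applied entry-wise. A property is *generic* if it holds on a nonempty Zariski open set.

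### 2.1 Tubal ranks of 3d-unfoldings

The mode-$k$ 3d-unfolding $\mathcal L_{[k]}=\mathfrak F_k(\mathcal L)$ has size $d\times d^{K-2}\times d$. Its first axis is mode $k$ and its tubes run along mode $k+1$ [3]. Let $\hat{\mathcal L}$ be the discrete Fourier transform of $\mathcal L$ along all modes. The *$(k,j)$-slice* of $\hat{\mathcal L}$ is the $d\times d^{K-2}$ matrix $\hat{\mathbf L}^{k,j}$ obtained by fixing the index $j$ in mode $k+1$, with rows indexed by mode $k$. Transforms along modes other than $k+1$ multiply these slices by invertible matrices. Hence the tubal rank and the average rank are
$$r_{\rm tb}(\mathcal L_{[k]})=\max_j\operatorname{rank}\hat{\mathbf L}^{k,j},\qquad \operatorname{rank}_{\rm avg}(\mathcal L_{[k]})=\frac1d\sum_j\operatorname{rank}\hat{\mathbf L}^{k,j}.$$

By the t-SVD, a real tensor has $r_{\rm tb}(\mathcal L_{[k]})\le r$ if and only if $\mathcal L_{[k]}$ is a t-product $\mathcal U*\mathcal V$ with $\mathcal U\in\mathbb R^{d\times r\times d}$ and $\mathcal V\in\mathbb R^{r\times d^{K-2}\times d}$. After transforming all axes except the rank axis, this reads
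$$\hat{\mathbf L}^{k,j}=\mathbf P(j)\mathbf Q(j)^\top,\qquad j\in\mathbb Z_d.\tag{2}$$

Let $\dagger$ conjugate an array and negate all its $\mathbb Z_d$-indices. The transforms of real tensors and real factors are exactly the $\dagger$-fixed arrays. The $\dagger$-fixed points of a $\dagger$-stable complex linear space contain a basis of that space. Consequently, *a generic property on such a space holds at almost every $\dagger$-fixed point*. This is how we pass from complex to real statements.

### 2.2 The independence polynomial

Let $G$ be a graph on a finite set $A$. For $J\subseteq A$, let $N[J]$ consist of $J$ and its neighbors. For $\mathbf p\in[0,\infty)^A$ and $S\subseteq A$, put
$$I_S(\mathbf p)=\sum_{J\subseteq S\text{ independent}}\ \prod_{a\in J}(-p_a).$$
For $a\in S$, we have
$$I_S=I_{S\setminus a}-p_aI_{S\setminus N[a]}.\tag{3}$$

**Definition 1** (Shearer's region [4]). The vector $\mathbf p$ is *subcritical* if $I_S(\mathbf p)>0$ for all $S\subseteq A$.

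We use the following theorem of Scott and Sokal (Theorem 2.10 in ref. [5]). Subcriticality is equivalent to positivity of $I_A$ on the box $[\mathbf 0,\mathbf p]$. It is also equivalent to positivity of $I_A$ along some path from $\mathbf 0$ to $\mathbf p$ in $[0,\infty)^A$. In particular, decreasing the weights preserves subcriticality.

**Lemma 1.** (a) If $\mathbf p$ is subcritical and $S\subseteq S'$, then $I_S\ge I_{S'}$.

(b) If $Q$ is a clique, $\mathbf p$ is subcritical on $A\setminus Q$, and $I_A(\mathbf p)>0$, then $\mathbf p$ is subcritical.

*Proof.* Part (a) follows from eq. (3). For (b), first raise the weights outside $Q$ linearly from zero, and then those in $Q$. On the first segment $I_A$ is positive. On the second it is affine with positive end values. ■

## 3 Latent tubal mixtures

### 3.1 The model

**Definition 2** (Latent mixtures). For $\mathbf r=(r_1,\dots,r_K)$, let $\mathbb M_{\rm t}(\mathbf r)$ be the set of sums (1) of real tensors with $r_{\rm tb}(\mathcal L^{(k)}_{[k]})\le r_k$ for all $k$. Define $\mathbb M_{\rm a}(\mathbf r)\supseteq\mathbb M_{\rm t}(\mathbf r)$ in the same way using the average rank.

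Once the factor $\mathbf P$ in eq. (2) is fixed, a component ranges over a linear space. Its mode-$k$ fibers lie in subspaces selected by the index in mode $k+1$. We study sums of such spaces in a form suited to induction.

### 3.2 Systems of tubal subspaces

**Definition 3** (System). A *system* $\Gamma$ consists of finitely many modes $v$, of sizes $n_v\ge1$, and a finite set $A$ of *terms*. A term $a$ has a *target* mode $v(a)$ and an integer rank $r_a\ge0$. It may also have a *control* mode $t(a)\ne v(a)$.

A *configuration* assigns to $a$ a matrix $\mathbf U_a(j)\in\mathbb C^{n_{v(a)}\times r_a}$ for each index $j$ of its control, or a single matrix if it has no control. In $H=\bigotimes_v\mathbb C^{n_v}$, let $W_a$ be the space of tensors whose mode-$v(a)$ fibers with control index $j$ lie in the column space of $\mathbf U_a(j)$. Put
$$W_S=\sum_{a\in S}W_a,\qquad h(\Gamma)=\min_{\text{configurations}}\dim(H/W_A).$$

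The minimum is attained generically, since $W_A$ is the range of a matrix that depends polynomially on the configuration. If a mode is reduced to size zero, we set $h=0$.

Two distinct terms are *adjacent* if the target of one is the target or the control of the other. We call $\mathbf s\in[0,\infty)^A$ *subcritical for* $\Gamma$ if the weights $p_a=s_a/n_{v(a)}$ are subcritical for this graph. The *expected codimension* is
$$e_\Gamma(\mathbf s)=I_A(\mathbf p)\prod_vn_v=\sum_{J\text{ independent}}\ \prod_{a\in J}(-s_a)\prod_{v\notin v(J)}n_v.\tag{4}$$
The last expression also makes sense when a size is zero.

The first bound adapts the quantum Shearer lemma of Sattath et al. [6]. We repeat their argument because we need shared controls and average ranks.

**Lemma 2.** Let $\mathbf s$ be subcritical for $\Gamma$. If $\operatorname{rank}\mathbf U_a(j)\le s_a$ for all $a,j$, then $\dim(H/W_A)\ge e_\Gamma(\mathbf s)$. If no two terms share a control, it suffices that the average of $\operatorname{rank}\mathbf U_a(j)$ over $j$ is at most $s_a$.

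*Proof.* Give each uncontrolled term its own control mode of size one. Put $g(S)=\dim(H/W_S)/\dim H$. Let $a\notin S$ have target $v$ and control $t$, and put $S_0=S\setminus N[a]$.

No term of $S_0$ involves $v$ or targets $t$. Thus $W_{S_0}=\bigoplus_j\mathbb C^{n_v}\otimes\mathbf e_j\otimes W'_j$ for some spaces $W'_j$. Adding $W_a$ multiplies the codimension in the $j$-th summand by $1-\operatorname{rank}\mathbf U_a(j)/n_v$. If controls are not shared, $W'_j$ does not depend on $j$. Under either hypothesis,
$$g(S)-g(S\cup a)\le g(S_0)-g(S_0\cup a)\le p_a\,g(S_0).$$
The first inequality compares the images of $W_a$ in $H/W_S$ and in $H/W_{S_0}$.

It follows by induction on $|S|$ that $g(S)/I_S$ is nondecreasing under inclusion. Indeed, the induction hypothesis and eq. (3) give
$$g(S\cup a)\ge g(S)-p_aI_{S_0}\frac{g(S)}{I_S}=I_{S\cup a}\frac{g(S)}{I_S}.$$
Since $g(\emptyset)=I_\emptyset=1$, we obtain $g(A)\ge I_A$. ■

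For the opposite bound, we remove one control at a time. Let $a$ have target $v$ and control $t$, and let $B$ be the set of terms that do not involve $v$. Choose an integer $m\ge1$ and put $\rho=\min(r_a,m)$. Let $S_1,\dots,S_{n_t}$ be consecutive cyclic intervals of length $\rho$ in $[m]$. The number $x_i$ of these intervals containing $i$ satisfies
$$|x_i-n_t\rho/m|<1,\qquad\sum_{i=1}^mx_i=n_t\rho.\tag{5}$$
Define the following systems.

- $\Gamma'$ is obtained by making $a$ an uncontrolled term of rank $m$.
- $\Gamma_i$, for $i\in[m]$, is obtained by deleting mode $v$, keeping the terms in $B$, and replacing $n_t$ by $n_t-x_i$.

**Lemma 3.** $h(\Gamma)\le h(\Gamma')+\sum_{i=1}^mh(\Gamma_i)$.

*Proof.* A configuration of $\Gamma'$ restricts to one of $\Gamma_i$ by keeping the terms in $B$ and deleting from mode $t$ the indices $j$ with $i\in S_j$. Each restriction is a surjective linear map. A generic configuration of $\Gamma'$ therefore attains $h(\Gamma')$ and all the $h(\Gamma_i)$ simultaneously.

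Fix such a configuration, and let $\mathbf u_1,\dots,\mathbf u_m$ be the columns assigned to $a$. Configure $\Gamma$ by giving $\mathbf U_a(j)$ the columns $\mathbf u_i$ with $i\in S_j$, padded by zeros, and keeping all other matrices. Write $H=\mathbb C^{n_v}\otimes H'$, and let $W=W_A$ for this configuration of $\Gamma$. Since $W_a\subseteq\sum_i\mathbf u_i\otimes H'$, the space $W+\sum_i\mathbf u_i\otimes H'$ has codimension $h(\Gamma')$.

Write $W_B=\mathbb C^{n_v}\otimes W'$. Let $H'_i\subseteq H'$ consist of the tensors supported on the mode-$t$ indices $j$ with $i\in S_j$. Then $W$ contains $\mathbf u_i\otimes(W'+H'_i)$. The image of $\mathbf u_i\otimes H'$ in $H/W$ thus has dimension at most $\dim H'/(W'+H'_i)=h(\Gamma_i)$. Summing proves the lemma. ■

With a suitable choice of $m$ at each step, the two lemmas meet.

**Theorem 1** (Exact dimension). Let $\Gamma$ have rank vector $\mathbf r$ and at most $c$ controlled terms, where $c\ge0$ is an integer.

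(a) If $\mathbf r+c\mathbf 1$ is subcritical for $\Gamma$, then $h(\Gamma)=e_\Gamma(\mathbf r)$.

(b) If $(\mathbf r-c\mathbf 1)_+$ is not subcritical for $\Gamma$, then $h(\Gamma)=0$.

The margin $c$ does not depend on the mode sizes, and no divisibility condition is imposed.

### 3.3 Connections and differences with existing works

- **Latent tensor models.** The mixture idea is due to Tomioka and Suzuki [7], who use matrix unfoldings. In that model, fixed factors of rank $r$ leave codimension $(d-r)^K$, while the factor spaces have only $Kr(d-r)$ parameters. Its threshold ratio therefore tends to $1$. Refs. [3, 8] give sufficient incoherence conditions for recovering latent components by convex programs. We study what the ranks alone determine.
- **Multi-orientation ranks.** The N-tubal and multi-tubal ranks [9, 10] measure a single tensor in several orientations. They lead to intersections of low-rank sets, whereas Definition 2 concerns sums.
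- **Quantum local lemma.** Movassagh et al. [11] counted ground states of generic open chains. He et al. [12] proved that Shearer's bound is tight for unrestricted local subspaces, exactly in suitably chosen dimensions and approximately in large ones. Splitting a mode and using simultaneous genericity, as in Lemma 3, follows their approach. Their theorem does not apply to tubal subspaces, which have $O(d^3)$ parameters against $\Theta(d^4)$ for unrestricted subspaces of fixed relative dimension on two modes. Such restrictions can matter: coordinate subspaces do not attain Shearer's bound on cycles [13].
- **Contact rank.** For $K=3$, the least total slice rank in the Fourier domain corresponds to Razborov's contact rank, studied for explicit tensors in ref. [14]. Remark 4 gives its asymptotic maximum.
- **Generic and maximal ranks.** Our uniqueness proof follows the tangent-space approach of ref. [15]. Writing an arbitrary tensor as a scaled difference of two interior points is the argument of Blekherman and Teitler [16], which loses a factor of two. We avoid that loss by constructing an interior point that has very small ranks in different orientations.

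## 4 Rank thresholds and identifiability

### 4.1 Tensors with four or more ways

Let $I$ be the independence polynomial of the $K$-cycle, with signs as in Sect. 2.2, and let $\mathfrak S_K$ be its subcritical region. For example,
$$I(\mathbf p)=1-p_1-p_2-p_3-p_4+p_1p_3+p_2p_4\qquad(K=4).$$

**Theorem 2.** Let $K\ge4$, and let $\mathbf r$ be a vector of nonnegative integers.

(a) If $(\mathbf r+K\mathbf 1)/d\in\mathfrak S_K$, then $\mathbb M_{\rm a}(\mathbf r)$ has measure zero. The dimensions of both $\mathbb M_{\rm t}(\mathbf r)$ and $\mathbb M_{\rm a}(\mathbf r)$ lie between
$$d^K\big(1-I(\mathbf r/d)\big)\quad\text{and}\quad d^K\big(1-I(\mathbf r/d)\big)+Kd^3/4.$$

(b) If $(\mathbf r-K\mathbf 1)_+/d\notin\mathfrak S_K$, then $\mathbb M_{\rm t}(\mathbf r)$ contains every real tensor. Moreover, for almost every fixed choice of $\mathcal U_k\in\mathbb R^{d\times r_k\times d}$, the linear equation
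$$\mathcal T=\sum_{k=1}^K\mathfrak F_k^{-1}(\mathcal U_k*\mathcal V_k)\tag{6}$$
has a real solution $(\mathcal V_k)$ for every real $\mathcal T$.

(c) If $r_k,r_l\ge1$ for some $l\notin\{k-1,k,k+1\}$, then every tensor in $\mathbb M_{\rm t}(\mathbf r)$ has infinitely many decompositions with these rank bounds.

**Remark 1.** Part (b) gives an algorithm: draw Gaussian factors $\mathcal U_k$ once and solve eq. (6). By part (a), adapting these factors to a generic tensor improves the threshold only by an additive constant.

**Remark 2.** Ref. [3] also defines mode-$(k,t)$ unfoldings for all $k\ne t$. For $K\ge4$, any nonempty family $A$ of them defines a system with targets $k$ and controls $t$. The parameter count and spanning argument in Appendix B show that the threshold ratio for a common tubal rank tends to the least positive zero of $I_A(p\mathbf 1)$. For the family of all pairs, this polynomial is $\sum_s\binom Ks(K-s)^s(-p)^s$. Its least positive zero is about $0.105$ when $K=4$.

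### 4.2 Three-way tensors

For $K=3$, the two factors in eq. (2) have the same size, and both affect the threshold.

**Theorem 3.** Let $K=3$ and $\mathbf r\in[0,d]^3$, with integer entries in (b) and (c).

(a) If $\sum_k(d-r_k)^2>2d^2$, then $\mathbb M_{\rm a}(\mathbf r)$ has measure zero.

(b) If $\sum_k(d-r_k)^2\le2d^2$, then $\mathbb M_{\rm t}(\mathbf r+6\cdot\mathbf 1)$ has nonempty interior, and $\mathbb M_{\rm t}(\mathbf r+11\lceil\sqrt d\,\rceil\mathbf 1)$ contains every real tensor.

(c) Suppose that all $r_k\le d-7$ and $\sum_k(d-r_k-7)^2>2d^2$. Then
$$\dim\mathbb M_{\rm t}(\mathbf r)=\sum_kd\,r_k(2d-r_k).$$
For almost all real factors $(\mathcal U_k,\mathcal V_k)$ of inner sizes $r_k$, the three summands in eq. (6) form the only decomposition of their sum with tubal ranks at most $\mathbf r$.

**Remark 3.** For generic 3-way mixtures, the ranks alone separate the components through essentially the whole range in which the model is a restriction. For $K\ge4$, Theorem 2(c) shows that separating the components requires a further assumption, such as the incoherence condition of ref. [3].

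### 4.3 Equal ranks and total rank

**Corollary 1.** Let $r^*$ be the least integer for which $\mathbb M_{\rm t}(r^*\mathbf 1)$ contains every real tensor. Put $\gamma_3=1-\sqrt{2/3}$, and $\gamma_K=1/(4\cos^2(\pi/2K))$ for $K\ge4$. Then
$$0\le r^*-\gamma_3d\le11\lceil\sqrt d\,\rceil+1\quad(K=3),\qquad |r^*-\gamma_Kd|\le K+1\quad(K\ge4).$$
The same bounds hold for $\mathbb M_{\rm a}$.

*Proof.* For $K=3$, apply Theorem 3. For $K\ge4$,
$$I(p\mathbf 1)=\operatorname{tr}\begin{pmatrix}1&-p\\1&0\end{pmatrix}^K=\lambda_+^K+\lambda_-^K,$$
where $\lambda_\pm$ are the roots of $\lambda^2-\lambda+p$. This is positive for $0\le p\le1/4$. For $p=1/(4\cos^2\varphi)$ it equals $2p^{K/2}\cos K\varphi$. Hence $p\mathbf 1\in\mathfrak S_K$ exactly when $p<\gamma_K$, and Theorem 2 applies. ■

**Table 1** Limiting threshold ratios

| $K$ | 3 | 4 | 5 | 6 | $\to\infty$ |
|---|---|---|---|---|---|
| $\gamma_K$ | 0.1835 | 0.2929 | 0.2764 | 0.2679 | 0.25 |

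**Remark 4.** A single orientation represents every tensor with total rank $d$. For $K=3$, Theorem 3 and convexity show that the least sufficient total $\sum_kr_k$ is $(3-\sqrt6)d+O(\sqrt d)\approx0.55d$. The proof also works over $\mathbb C$, without the reality constraints. Thus the maximal number of summands of the forms $\mathbf e_i\otimes\mathbf v\otimes\mathbf w$, $\mathbf u\otimes\mathbf e_j\otimes\mathbf w$ and $\mathbf u\otimes\mathbf v\otimes\mathbf e_l$ needed for a complex $d\times d\times d$ tensor is $(3-\sqrt6)d^2+O(d^{3/2})$.

For $K\ge4$ there is no comparable saving. By induction from eq. (3), weights of sum less than one are subcritical, so Theorem 2(a) forces $\sum_kr_k\ge d-K^2$.

## 5 Conclusions

We determined the ranks at which the mixture model behind OITNN-L ceases to restrict a tensor. The threshold is a quadric for 3-way tensors and the boundary of Shearer's region of the $K$-cycle for higher orders. Below it, generic 3-way mixtures determine their components, while higher-order mixtures with positive ranks do not. Two limitations remain.

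- (Width of the transition) For $K=3$, an additive constant suffices to obtain an open set of tensors, but our proof uses $O(\sqrt d)$ to obtain all tensors. We do not know whether a constant suffices there too.
- (Computation and stability) The results concern exact ranks. They give no bounds on the norms of the components and no efficient algorithm at the 3-way threshold. They also do not assert that minimizing OITNN-L finds these decompositions.

## Appendix A Proof of Theorem 1

We use induction on $c$. If no term is controlled, then
$$h(\Gamma)=\prod_v\Big(n_v-\sum_{v(a)=v}r_a\Big)_+.$$
The expected codimension is the same product without positive parts, and subcriticality means that every factor is positive. Both assertions follow in this case.

Now let $a$ be controlled, and use the notation of Lemma 3. All the reduced systems have at most $c-1$ controlled terms. Let $B_1=A\setminus N[a]$, which is the set of terms in $B$ whose target is not $t$, and put $M=\prod_{w\ne v}n_w$.

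Given $\mathbf s$ and $\mu\ge0$, let $\mathbf s'$ be $\mathbf s$ with $s_a$ replaced by $\mu$. With all $I_S$ evaluated at the weights of $\mathbf s$ in $\Gamma$, eqs. (3) and (4) give
$$\begin{aligned}
e_\Gamma(\mathbf s)&=M\,(n_vI_{A\setminus a}-s_aI_{B_1}),\\
e_{\Gamma'}(\mathbf s')&=M\,(n_vI_{A\setminus a}-\mu I_B),\\
e_{\Gamma_i}(\mathbf s)&=M\,(I_B-x_iI_{B_1}/n_t).
\end{aligned}\tag{A1}$$
For the last line, note that the monomials containing $n_t$ come exactly from the independent subsets of $B_1$.

In both parts below, $\mathbf s$ will be subcritical on $A\setminus a$. We then set
$$\theta=I_B/I_{B_1}\in(0,1],\qquad\mu=s_a/\theta,$$
so that $e_{\Gamma'}(\mathbf s')=e_\Gamma(\mathbf s)$.

If no term of $B$ targets $t$, then $\theta=1$. Otherwise, choose such a term $b$, and let $\mathbf 1_b$ be its indicator vector. No monomial in eq. (4) contains both $s_b$ and $n_t$, so
$$e_{\Gamma_i}(\mathbf s+y\mathbf 1_b)=\frac M{n_t}\Big((\theta n_t-x_i)I_{B_1}-y\,I_{B\setminus N[b]}\Big).\tag{A2}$$
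Here $I_{B\setminus N[b]}\ge I_{B_1}>0$ by Lemma 1(a), since $B\setminus N[b]\subseteq B_1$. One unit of rank therefore compensates for the rounding in eq. (5).

**Part (a).** Take $\mathbf s=\mathbf r+c\mathbf 1$ and $m=\lfloor\mu\rfloor-c+1$. Then
$$0\le r_a=\theta\mu-c\le\theta(\mu-c)<\theta m.$$
Thus $m\ge1$, $\rho=r_a$, and $x_i<\theta n_t+1$.

By Lemma 1(b) with $Q=\{a\}$, the vector $\mathbf s'$ is subcritical for $\Gamma'$. Since $m+c-1\le\mu$, the induction hypothesis shows that $\Gamma'$ has its expected codimension.

We claim that $h(\Gamma_i)=e_{\Gamma_i}(\mathbf r)$ as well. Suppose first that no term of $B$ targets $t$. If $x_i=n_t$, both sides vanish. If $x_i<n_t$, the weights on $B$ are unchanged and the induction hypothesis applies.

Suppose instead that $b$ exists. Then eq. (A2) gives $e_{\Gamma_i}(\tilde{\mathbf s})>0$ for the nonnegative vector $\tilde{\mathbf s}=\mathbf s-\mathbf 1_b$. This forces $x_i<n_t$, because otherwise eq. (4) would give
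$$e_{\Gamma_i}(\tilde{\mathbf s})=-\frac M{n_t}\sum_{b'\in B,\ v(b')=t}\tilde s_{b'}I_{B\setminus N[b']}\le0.$$
The terms targeting $t$ form a clique, and the other weights are unchanged. By Lemma 1(b), $\tilde{\mathbf s}$ is subcritical for $\Gamma_i$. It dominates $\mathbf r+(c-1)\mathbf 1$, so the claim follows by induction.

Finally, evaluate eq. (A1) at $\mathbf r$, with $m$ in place of $\mu$. Since $\sum_ix_i=n_tr_a$, the expected codimensions of $\Gamma',\Gamma_1,\dots,\Gamma_m$ sum to $e_\Gamma(\mathbf r)$. Lemma 3 gives $h(\Gamma)\le e_\Gamma(\mathbf r)$, and Lemma 2 gives equality.

**Part (b).** Take $\mathbf s=(\mathbf r-c\mathbf 1)_+$. Deleting terms can only increase $h$. Before choosing $a$, we may therefore replace $A$ by a minimal subset on which $\mathbf s$ is not subcritical. Then all proper subsets are subcritical and $e_\Gamma(\mathbf s)\le0$. By eq. (3), all entries of $\mathbf s$ are positive, so $\mathbf r=\mathbf s+c\mathbf 1$. If no controlled term remains, the initial case applies.

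Otherwise, choose a controlled $a$ and put $m=\lceil\mu\rceil+c-1\ge1$. Since
$$r_a=\theta\mu+c\ge\theta(\mu+c)>\theta m,$$
we have $\rho/m\ge\theta$ and $x_i>\theta n_t-1$.

The vector $\mathbf s'$ is not subcritical for $\Gamma'$, and it is dominated by the ranks of $\Gamma'$ decreased by $c-1$. Hence $h(\Gamma')=0$ by induction.

If $x_i=n_t$, then $h(\Gamma_i)=0$. If $x_i<n_t$, then $\theta<1$, so $b$ exists, and eq. (A2) gives $e_{\Gamma_i}(\mathbf s+\mathbf 1_b)<0$. Since $\mathbf s+\mathbf 1_b\le\mathbf r-(c-1)\mathbf 1$, induction again gives $h(\Gamma_i)=0$. Lemma 3 completes the proof. ■

## Appendix B Proof of Theorem 2

Consider the system with $K$ modes of size $d$, in which term $k$ has target $k$, control $k+1$ and rank $r_k$. Its graph is the $K$-cycle, and no control is shared. Its configurations are the factors $\mathbf P_k(j)$ of eq. (2).

For a $\dagger$-fixed configuration, the linear map from $(\mathbf Q_k)$ onto $W_A$ commutes with $\dagger$. Averaging a preimage with its $\dagger$-image shows that each $\dagger$-fixed element of $W_A$ has $\dagger$-fixed factors $\mathbf Q_k$. It is therefore the transform of a real sum (6).

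**Part (a).** Put $\mathbf p=\mathbf r/d$. By Theorem 1(a), almost every $\dagger$-fixed configuration has $\dim W_A=d^K(1-I(\mathbf p))$. The preceding paragraph gives a real linear space of this dimension inside $\mathbb M_{\rm t}(\mathbf r)$.

For the upper bound, fix the ranks of the $(k,j)$-slices of the $k$-th component for all $k,j$, with averages at most $r_k$. There are finitely many choices. The column spaces range over a product of $Kd$ Grassmannians, of total dimension at most $Kd^3/4$. For each choice of column spaces, Lemma 2 confines the sum to a linear space of dimension at most $d^K(1-I(\mathbf p))$. The transform of $\mathbb M_{\rm a}(\mathbf r)$ thus lies in an algebraic set of dimension at most $d^K(1-I(\mathbf p))+Kd^3/4$.

It remains to see that this set is proper. Put $\delta=K/d<1$ and $\mathbf p'=\mathbf p+\delta\mathbf 1\in\mathfrak S_K$. Taylor expansion gives
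$$I(\mathbf p)=\sum_{J\text{ independent}}\delta^{|J|}I_{A\setminus N[J]}(\mathbf p'),$$
and every summand is positive. For $K\ge5$, an independent set of maximum size contributes $\delta^{\lfloor K/2\rfloor}\ge\delta^{K-3}$. For $K=4$, the singletons contribute $\delta\sum_k(1-p'_k)>2\delta$, because $p'_1+p'_2<1$ and $p'_3+p'_4<1$. In both cases $d^KI(\mathbf p)\ge Kd^3$, which suffices.

**Part (b).** By Theorem 1(b), $W_A=H$ for almost every $\dagger$-fixed configuration. Hence eq. (6) has a real solution for every real $\mathcal T$.

**Part (c).** Take any decomposition, with $\dagger$-fixed factors as in eq. (2). Let $u_k(\cdot,j)$ be the first column of $\mathbf P_k(j)$. We may assume that $u_k$ is not identically zero: otherwise, set the first column of every $\mathbf Q_k(j)$ to zero and choose any nonzero $\dagger$-fixed $u_k$. Do the same for $l$. The modes $k,k+1,l,l+1$ are distinct, so
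$$\mathcal Z(i_1,\dots,i_K)=u_k(i_k,i_{k+1})\,u_l(i_l,i_{l+1})$$
is a nonzero $\dagger$-fixed element of $W_k\cap W_l$. Any real multiple of it can be moved from one component to the other. ■

## Appendix C Proof of Theorem 3

**Part (a).** The $d\times d$ matrices of rank $\rho$ form a variety of dimension $\rho(2d-\rho)$. This function is increasing and concave on $[0,d]$. For each choice of slice ranks with averages at most $r_k$, the sums therefore have dimension at most
$$\sum_kd\,r_k(2d-r_k)=3d^3-d\sum_k(d-r_k)^2<d^3.$$
There are finitely many choices, which proves (a).

**The tangent system.** Allow mode sizes $n_1,n_2,n_3$. Let $\Phi(\mathbf P,\mathbf Q)=\mathcal X_1+\mathcal X_2+\mathcal X_3$, where $\mathcal X_k$ has $(k,j)$-slices $\mathbf P_k(j)\mathbf Q_k(j)^\top$ of inner size $r_k$.

The factors form a configuration of a system with six terms $(v|t)$, one for each target $v$ and control $t\ne v$. The two terms with control $k+1$ have rank $r_k$. The image of the differential of $\Phi$ is
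$$W_A=Y_1+Y_2+Y_3,\qquad Y_k=W_{(k|k+1)}+W_{(k+2|k+1)}.$$
Two distinct terms are nonadjacent exactly when they share their control. Hence
$$I_A=\sum_k\big(1-p_{(k|k+1)}\big)\big(1-p_{(k+2|k+1)}\big)-2.\tag{C1}$$
This is nonincreasing in each weight on $[0,1]^6$. On that cube, subcriticality is therefore equivalent to $I_A>0$.

For factors of full column rank, $\dim Y_k=n_{k+1}r_k(n_k+n_{k+2}-r_k)$, and the expected codimension is $n_1n_2n_3-\sum_k\dim Y_k$. Thus, whenever Theorem 1(a) applies, the sum $Y_1+Y_2+Y_3$ is generically direct.

**Part (b).** By eq. (C1), the ranks $\mathbf r$ are not subcritical in size $d$. By Theorem 1(b), for inner sizes $r_k+6$ the differential of $\Phi$ is surjective at some $\dagger$-fixed point. It commutes with $\dagger$, so it is also surjective between the $\dagger$-fixed real spaces. The submersion theorem gives the first assertion.

For the second, put $q=\lceil\sqrt d\,\rceil$ and $m_k=\lceil r_kq/d\rceil+6$. By eq. (C1) and Theorem 1(b), some configuration in size $q\times q\times q$ with ranks $m_k$ satisfies $W_A=H$.

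Enlarge each mode to $[q]\times[q]$, and assign the matrix $\mathbf U_a(j)\otimes\mathbf I_q$ to the control index $(j,j')$. Each $W_a$ becomes $W_a\otimes(\mathbb C^q)^{\otimes3}$, so the spaces still span. Now keep the first $d$ indices of each mode in lexicographic order. Coordinate projection preserves spanning. We obtain a spanning configuration in size $d$ whose matrices are constant on each of at most $q$ intervals of the control index. Its ranks satisfy
$$qm_k\le r_kq^2/d+7q\le r_k+(q^2-d)+7q\le r_k+9q.$$

Cut the cycle $\mathbb Z_d$ at the boundaries of these intervals and of their negatives. This gives at most $2q$ arcs, which are permuted by negation. The configurations that are constant on each arc form a $\dagger$-stable linear space containing a spanning configuration. This space therefore contains a $\dagger$-fixed spanning configuration. Let $\mathcal X_1^0,\mathcal X_2^0,\mathcal X_3^0$ be its components.

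Let $\mathcal T$ be any real tensor. By the submersion theorem, for small $\varepsilon>0$ there are $\dagger$-fixed $\mathcal X_k$, with $(k,j)$-slices of rank at most $r_k+9q$, such that
$$\sum_k\mathcal X_k=\sum_k\mathcal X_k^0+\varepsilon\hat{\mathcal T}.$$
The tensor $\mathcal X_{k-1}^0$ depends on its mode-$k$ index only through the arc containing that index. Each of its $(k,j)$-slices thus has at most $2q$ distinct rows. Consequently,
$$\hat{\mathcal T}=\sum_k\varepsilon^{-1}\big(\mathcal X_k-\mathcal X^0_{k-1}\big)$$
is the transform of a real decomposition with tubal ranks at most $r_k+11q$.

**Part (c).** Let $X$ be the variety of complex triples $(\mathcal X_1,\mathcal X_2,\mathcal X_3)$ in which the $(k,j)$-slices of $\mathcal X_k$ have rank at most $r_k$. It is a product of determinantal varieties, so it is irreducible of dimension $\Delta=\sum_kd\,r_k(2d-r_k)$. The column and row spaces of the slices give subspaces $U_{v|t}(j)\subseteq\mathbb C^d$. Where all slices have their maximal rank, $X$ is smooth with tangent space $Y_1\times Y_2\times Y_3$.

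Call such a point *good* if the following conditions hold.

(G1) The sum $Y_1+Y_2+Y_3$ is direct, and it remains direct after any one index is deleted from any one mode.

(G2) No $U_{v|t}(j)$ contains a coordinate vector.

(G3) For $\{v,t,t'\}=\{1,2,3\}$ and every $j$,
$$\bigcap_{j'}\big(U_{v|t}(j)+U_{v|t'}(j')\big)=U_{v|t}(j).$$

These conditions are generic. Indeed, $(r_k+6)/(d-1)\le(r_k+7)/d\le1$, so eq. (C1) and Theorem 1(a) give (G1). Condition (G2) follows from $r_k<d$. Subcriticality of two terms with a common target gives $r_k+r_l<d$ for $k\ne l$. Modulo $U_{v|t}(j)$, condition (G3) then says that $d$ generic proper subspaces of a space of dimension at most $d$ meet in zero, which is true. Thus the good points contain a dense open set $X^\circ\subseteq X$.

We claim that, at a good point, the single space $W_A$ determines all the $U_{v|t}(j)$. Suppose that
$$\mathbf z\otimes\mathbf e_j\otimes\mathbf e_l=\mathcal Z_1+\mathcal Z_2+\mathcal Z_3,\qquad\mathcal Z_k\in Y_k.$$
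Deleting the index $j$ from mode 2 makes the left side zero. By (G1), every $\mathcal Z_k$ vanishes outside that index. The same holds for $l$ in mode 3, so $\mathcal Z_k=\mathbf z_k\otimes\mathbf e_j\otimes\mathbf e_l$ for some vectors $\mathbf z_k$.

A product $\mathbf x\otimes\mathbf y$ lies in $U\otimes\mathbb C^d+\mathbb C^d\otimes V$ only if $\mathbf x\in U$ or $\mathbf y\in V$. Applying this to the slices and using (G2), we find $\mathbf z_1\in U_{1|2}(j)$, $\mathbf z_2\in U_{1|3}(l)$ and $\mathbf z_3=\mathbf 0$. The reverse inclusion being immediate, we obtain
$$\{\mathbf z:\mathbf z\otimes\mathbf e_j\otimes\mathbf e_l\in W_A\}=U_{1|2}(j)+U_{1|3}(l).$$
Condition (G3) recovers the individual subspaces from these sums. The other targets are symmetric, which proves the claim.

Let $\sigma$ be the sum map on $X$, and let $J$ be the Zariski closure of its image. By (G1), $\dim J=\Delta$. The closure of $\sigma(X\setminus X^\circ)$ has smaller dimension. For generic $x\in X$, the point $y=\sigma(x)$ is therefore a smooth point of $J$ whose whole fiber lies in $X^\circ$.

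At every $x'$ in this fiber, $W_A$ is a $\Delta$-dimensional subspace of the tangent space of $J$ at $y$, and hence equals it. By the claim, $x$ and $x'$ have the same subspaces $U_{v|t}(j)$, and thus the same $Y_k$. Their $k$-th components both lie in $Y_k$, so directness gives $x'=x$.

The factors parametrize $X$ surjectively, so uniqueness holds for generic complex factors. By Sect. 2.1, it holds for almost all real factors. At almost all real factors the real differential of $\Phi$ has rank $\Delta$, which gives $\dim\mathbb M_{\rm t}(\mathbf r)=\Delta$. ■
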